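# The Strength of the (l, S) Formulation for Multi-Item Lot Sizing with Enlarged Capacities

Claude

*Autonomous unpublished manuscript*

The $(l,S)$ inequalities describe the convex hull of the single-item uncapacitated lot-sizing problem. We prove an approximate counterpart for any number of items sharing time-varying capacities, without set-up times. For nonnegative costs and every $\beta>1$, some production plan uses at most $\beta$ times the capacity of each period and costs at most $1+C\beta/(\beta-1)^2$ times the linear programming bound for the original capacities. The constant $C$ is absolute, and nothing is assumed about the horizon, the size of the lots or the variation of the data. No factor below $1+1/(\beta-1)$ is valid, so for $\beta\ge2$ the excess cost is best possible up to a constant.

(INVENTORY/PRODUCTION: LOT SIZING; INTEGER PROGRAMMING: WORST-CASE ANALYSIS)

Our purpose is to give a worst-case guarantee for the standard strong formulation of the problem

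$$
\begin{aligned}
\min\ &\sum_{i=1}^I\sum_{t=1}^T(p_{it}s_{it}+c_{it}x_{it}+f_{it}y_{it}),\\
&s_{i,t-1}+x_{it}=d_{it}+s_{it},\qquad s_{i0}=s_{iT}=0,\\
&\sum_i x_{it}\le L_t,\qquad x_{it}\le L_ty_{it},\\
&x_{it},s_{it}\ge0,\qquad y_{it}\in\{0,1\}.
\end{aligned}\tag{$\mathscr P$}
$$

The variables $x,s,y$ are production, stock and set-ups. The demands satisfy $d_{it}\ge0$ and the capacities satisfy $L_t>0$. Since $x$ determines $s$, we regard the feasible set $X(L)$ as a set of pairs $(x,y)$. The optimal value is $Z(L)$.

For a single item, write $d_{[j,l]}=d_j+\dots+d_l$. Barany, Van Roy and Wolsey (1984a) introduced the $(l,S)$ inequalities

$$
\sum_{j\in S}x_j+\sum_{j\le l,\ j\notin S}d_{[j,l]}\,y_j\ge d_{[1,l]},\qquad 1\le l\le T,\quad S\subseteq\{1,\dots,l\}.\tag{1}
$$

They showed that, for positive demands, almost all are facets of the uncapacitated problem, and in (1984b) that they give its convex hull. Let $Q(L)$ be the linear relaxation of $(\mathscr P)$ with (1) added for every item, and let $Z_{LP}(L)$ be its optimal value. Their evidence for the strength of such formulations was computational. In fact $Z(L)/Z_{LP}(L)$ is unbounded even for one item and two periods, so a general guarantee has to allow some extra capacity.

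We prove that for every feasible instance with nonnegative costs,

$$
Z(\beta L)\le\Bigl(1+\frac{C\beta}{(\beta-1)^2}\Bigr)Z_{LP}(L)\qquad\text{for all }\beta>1.\tag{2}
$$

Thus capacities $(1+\varepsilon)L$ suffice for a cost factor $O(\varepsilon^{-2})$, and capacities $O(1/\varepsilon)L$ suffice for a cost factor $1+\varepsilon$, where $0<\varepsilon\le1$. When the capacities are too large to bind, letting $\beta\to\infty$ returns the exactness of the uncapacitated formulation, which is an ingredient of our proof.

Later polyhedral work is surveyed by Pochet and Wolsey (2006). The closest worst-case results that we know are of three kinds.

- Manne (1958) observed that a basic solution of his linear program has at most $T$ fractional items. Bitran and Matsuo (1986) derived error bounds for his formulations, which depend on the data.
- Levi, Lodi and Sviridenko (2008) obtained a 2-approximation for constant capacities, and Li (2017) a 10-approximation for arbitrary ones, both without extra capacity. Their model has one joint set-up per period and no item set-ups.
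- If all demand falls in period $T$, then $(\mathscr P)$ is a fixed charge transportation problem. For that problem Chen, Li and Liang (2025) obtain a factor $O(1/\varepsilon)$ with demands met to within $1\pm\varepsilon$. In this special case their dependence on $\varepsilon$ is better than ours.

Rounding the items independently and bounding all $T$ loads at once loses a factor that grows with $T$. The main task is to avoid that loss.

In §1 we decompose a fractional single-item solution into short lots and a thinly spread remainder. In §2 we round with little extra capacity. This also shows that a point of $Q(L)$ enters $\operatorname{conv}X((1+\varepsilon)L)$ when only its set-up variables are scaled. In §3 we round with little extra cost, and in §4 we deduce (2) and give lower bounds.

## 1. Allocations for the Single-Item Problem

All intervals below have the form $(a,b]$, and all functions on them are step functions with finitely many such pieces. We write $z^+=\max\{z,0\}$.

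A *line* is an interval $V$ together with numbers $r_1\le\dots\le r_T$. Put $V_j=\{v\in V:v>r_j\}$. An *allocation* is a family of functions $w_1,\dots,w_T\ge0$ on $V$ such that $\sum_jw_j=1$ and $w_j=0$ outside $V_j$. It is *monotone* if each $w_j$ is nonincreasing on $V_j$.

The line of an item has $V=(0,d_{[1,T]}]$ and $r_j=d_{[1,j-1]}$. Its points are the units of demand in order of due date, and $V_j$ consists of the units that period $j$ can supply. If $v$ is due in period $t\ge j$, supplying it from $j$ costs

$$\pi_j(v)=c_j+p_j+\dots+p_{t-1}.$$

Put $\pi_j=0$ outside $V_j$. An allocation gives production levels $x_j=\int w_j$ that meet the demands, with production and storage cost $\int\sum_j\pi_jw_j$.

We use the following result.

**THEOREM** (Barany, Van Roy and Wolsey 1984b). *If $x\ge0$, $0\le y\le1$, $\sum_jx_j=d_{[1,T]}$ and (1) holds, then $(x,y)$ is a convex combination of feasible solutions of the single-item uncapacitated problem.*

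In each of these solutions, assign production to demand first-in first-out, and then average. For the periods $t$ with $d_t>0$ and for $j\le t$, this gives numbers $w_{jt}$ with

$$
\sum_{j}w_{jt}=1,\qquad \sum_td_tw_{jt}=x_j,\qquad 0\le w_{jt}\le y_j.\tag{3}
$$

We identify such an array with the allocation that takes the value $w_{jt}$ on the units due in $t$. The first step is to choose a solution of (3) with more structure.

**PROPOSITION 1.** *Let $(x,y)$ be the part of a point of $Q(L)$ that belongs to one item, and let $0<\gamma<1$. There are a monotone allocation $w$ with $w_j\le y_j$ and $\int w_j=x_j$, a partition of $V$ into intervals called blocks, and a splitting $w_j=\sigma_j+\tau_j$ into nonnegative functions, such that:*

*(a) $\sigma_j$ is nonincreasing on $V_j$ and vanishes outside $(r_j,r_j+L_j/\gamma]$;*

*(b) $\tau_j\le\gamma y_j$, and $\tau_j$ vanishes outside one block $B$ and is nonincreasing on $B\cap V_j$;*

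*(c) $R=\sum_j\tau_j$ is nonincreasing on each block.*

**PROOF.** Periods with $y_j=0$ supply nothing and can be ignored. Minimize

$$\frac12\sum_{j,t}d_ty_j\bigl((w_{jt}/y_j-\gamma)^+\bigr)^2$$

subject to (3). The optimality conditions give multipliers $\theta_t,\kappa_j$ such that, for $j\le t$,

$$
\begin{aligned}
w_{jt}&=0&&\text{if }\theta_t<\kappa_j,\\
0\le w_{jt}&\le\gamma y_j&&\text{if }\theta_t=\kappa_j,\\
w_{jt}&=y_j\min\{1,\gamma+\theta_t-\kappa_j\}&&\text{if }\theta_t>\kappa_j.
\end{aligned}\tag{4}
$$

We may take $\theta$ nonincreasing. Indeed, suppose that $t<t'$ are consecutive demand periods with $\theta_t<\theta_{t'}$. Then $w_{jt}\le w_{jt'}$ for all $j\le t$. Both columns sum to 1, so equality holds and $w_{jt'}=0$ for $j>t$. Hence (4) remains true when $\theta_{t'}$ is lowered to $\theta_t$. We make these changes from left to right.

The blocks are the maximal intervals of $V$ on which $\theta$ is constant. Let $\sigma_j$ and $\tau_j$ be the parts of $w_j$ where $\theta>\kappa_j$ and $\theta=\kappa_j$, respectively. The function $\sigma_j$ is nonincreasing on $V_j$ and exceeds $\gamma y_j$ wherever it is positive. Since $x_j\le L_jy_j$, (a) follows. On a block $B$, each $\sigma_j$ is zero up to $r_j$ and constant on $B\cap V_j$. Thus $R=1-\sum_j\sigma_j$ satisfies (c).

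It remains to make $\tau_j$ monotone. Keep $\sigma,\theta,\kappa$ fixed, and among the solutions of (3) and (4) minimize $\sum d_t\tau_{jt}^2/y_j$. There are then multipliers $\theta',\kappa'$ such that $\tau_{jt}/y_j$ is the point of $[0,\gamma]$ nearest to $\theta'_t-\kappa'_j$, whenever $j\le t$ and $\theta_t=\kappa_j$.

Let $t<t'$ belong to one block. If $\theta'_t\ge\theta'_{t'}$, then $\tau_{jt}\ge\tau_{jt'}$ for all $j\le t$. Otherwise $\tau_{jt}\le\tau_{jt'}$ for all $j\le t$, and (c) forces equality. This proves (b). Together with (4), it shows that $w$ is monotone. Q.E.D.

The next fact is standard.

**PROPOSITION 2.** *Let finitely many nonempty intervals $J\subseteq V$ have weights $z_J\ge0$. If $\sum_{J\ni v}z_J\ge1$ for all $v$, there is a random subfamily that covers $V$ and contains each $J$ with probability at most $z_J$. If equality holds for all $v$, there is a random subfamily that partitions $V$ and contains each $J$ with probability $z_J$.*

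**PROOF.** Interval matrices are totally unimodular. Hence the vector $(\min\{1,z_J\})_J$ is a convex combination of incidence vectors of covers, and in the second case of partitions. Q.E.D.

A nonnegative nonincreasing function on an interval can be written as $\sum_Jz_J\mathbf 1_J$, where the $J$ are initial parts of the interval and the positive weights $z_J$ sum to the maximum of the function. We call these intervals its *slices*. A nondecreasing function is sliced in the same way into final parts.

**PROPOSITION 3.** *In Proposition 1 let $\gamma=1/n$, with $n$ an integer. For a block $B$ and $k=1,\dots,n$, put $G_k=\{v\in B:R(v)\ge k\gamma\}$. Each interval $G_k$, with the same numbers $r_j$, carries a monotone allocation $(g_{kj})_j$. Extended by zero, these allocations can be chosen to satisfy*

$$
\gamma\sum_kg_{kj}\le\tau_j,\qquad \sum_k\max g_{kj}\le y_j.\tag{5}
$$

**PROOF.** On $B$, take the slices of all the $\tau_j$ and of the nondecreasing function $1-R$. Their weights sum to 1 at every point, so Proposition 2 gives a random partition of $B$. The partition contains at most one slice of $1-R$, which is a final part of $B$. The other slices therefore cover an initial part of $B$, and this part contains $v$ with probability $R(v)$.

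Realize the partition as a function of a uniform variable $\omega\in(0,1]$, listing the outcomes by decreasing length of this initial part. Then $v$ lies in the initial part exactly when $\omega\le R(v)$.

For $v\in G_k$, let $g_{kj}(v)$ be the probability that $v$ lies in a chosen slice of $\tau_j$, conditional on $\omega\in((k-1)\gamma,k\gamma]$. These numbers sum to 1 over $j$. The allocation is monotone because the slices of $\tau_j$ are initial parts of $B\cap V_j$. Averaging over $k$ gives the first inequality in (5). Also, $\gamma\sum_k\max g_{kj}$ is at most the probability that some slice of $\tau_j$ is chosen, which is at most $\max\tau_j\le\gamma y_j$. Q.E.D.

## 2. Rounding with a Small Increase in Capacity

The next theorem is stated for arbitrary lines, because §3 applies it to parts of items. Its goal of keeping each variable with probability proportional to its fractional value comes from the quasi-uniform sampling of Varadarajan (2010) and Chan et al. (2012). Here we sample in order of time, and a line that has fallen behind is sampled more finely.

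We need the Burkholder–Rosenthal inequality (Burkholder 1973, Theorem 21.1). It says that there is an absolute constant $A$ such that every martingale $(Y_l)$ starting at zero, with increments $\xi_l$, satisfies

$$
\mathbb E\max_l|Y_l|^4\le A\Bigl[\mathbb E\Bigl(\sum_l\mathbb E(\xi_l^2\mid\text{past})\Bigr)^2+\sum_l\mathbb E\xi_l^4\Bigr].\tag{6}
$$

**THEOREM 4.** *There is an absolute constant $K\ge1$ with the following property. Let finitely many lines $i$ carry monotone allocations $w_i$ and real functions $\pi_{ij}$. Let numbers $y_{ij}\ge0$, possibly exceeding 1, and $M_j>0$ satisfy*

$$
w_{ij}\le y_{ij},\qquad \int w_{ij}\le M_jy_{ij},\qquad \sum_i\int w_{ij}\le M_j.
$$

*For $0<\varepsilon\le1$ there are random allocations $u_i$ such that:*

*(a) in every outcome, $u_{ij}$ vanishes wherever $w_{ij}$ does, and $\sum_i\int u_{ij}\le(1+\varepsilon)M_j$;*

*(b) $\Pr(u_{ij}\not\equiv0)\le K\varepsilon^{-2}y_{ij}$;*

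*(c) $\mathbb E\sum_j\pi_{ij}(v)u_{ij}(v)\le\sum_j\pi_{ij}(v)w_{ij}(v)$ for all $i$ and $v$.*

**PROOF.** Put $\eta=\varepsilon/12$ and $N=C_0/\eta^2$, where the absolute constant $C_0\ge16$ is fixed below. For $k\ge0$ put

$$
a_k=\eta(1-2^{-k}),\qquad \delta_k=a_{k+1}-a_k=\eta2^{-k-1},\qquad N_k=32^kN.
$$

Note that $1/N_k\le\delta_k/8$.

*Step 1. Sampling.* We choose multipliers $m_{ij}\ge0$ for $j=1,\dots,T$ in turn. The *deficit* of line $i$ before period $j$ is

$$\Delta_{ij}(v)=\sum_{h<j}(1-m_{ih})w_{ih}(v).$$

Its *level* in period $j$ is the least $k\ge0$ such that $\Delta_{ij}(v)<a_{k+1}$ at all its points $v>r_{ij}$. We check below that deficits stay below $\eta$, so the level exists.

For a line at level $k$, put $q_{ij}=\min\{1,N_ky_{ij}\}$. If $q_{ij}\in\{0,1\}$, set $m_{ij}=q_{ij}$. Each remaining line has a size

$$\lambda_i=\frac1{q_{ij}}\int w_{ij}\le \frac{M_j}{N}.$$

We round these lines in sorted order, as in Shmoys and Tardos (1993). Starting at 0, lay out consecutive segments of lengths $q_{ij}$ by decreasing size. Draw a new uniform variable $U\in(0,1]$, and select the lines whose segments contain one of $U,U+1,U+2,\dots$. Set $m_{ij}=1/q_{ij}$ for the selected lines and $m_{ij}=0$ for the others.

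Given the past, line $i$ is selected with probability $q_{ij}$. For $l\ge1$, the size selected by $U+l$ is at most the average size over $(l-1,l]$. Therefore, in every outcome,

$$
\sum_im_{ij}\int w_{ij}\le\sum_i\int w_{ij}+\frac{M_j}N\le(1+\eta)M_j.\tag{7}
$$

From now on we fix a line and omit $i$. If its level in period $j$ is $k$ and $0\le g\le y_j$, then $\xi=(1-m_j)g$ satisfies

$$
\mathbb E(\xi\mid\text{past})=0,\qquad |\xi|\le1/N_k,\qquad \mathbb E(\xi^2\mid\text{past})\le g/N_k.\tag{8}
$$

In particular,

$$
\Delta_{j+1}<a_{k+1}+\delta_k/8<a_{k+2}\quad\text{on }V_j.\tag{9}
$$

The deficit does not change outside $V_j$. By induction it always stays below $\eta$, and at the end

$$
\sum_jm_jw_j(v)>1-\eta\quad\text{for all }v.\tag{10}
$$

*Step 2. High levels are rare.* Fix $j$ and $k$. We show that

$$
\Pr(\text{the level in period }j\text{ exceeds }k)\le64^{-k-1}.\tag{11}
$$

We may assume $V_j\neq\emptyset$. On $V_j$ all the functions $w_h$ with $h<j$ are nonincreasing. So is their sum $F$, which lies in $[0,1]$.

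Let $\nu_0$ be the least integer with $2^{-\nu_0}\le\delta_k/4$, so that $2^{-\nu_0}\ge1/N_k$. For $v\in V_j$ and $0\le\nu\le\nu_0$, let $v^\nu$ be the largest point of $V_j$ at which $\lfloor2^\nu F\rfloor$ has the same value as at $v$. For $l\le j$ define

$$
Y_l(v)=\sum_{h<l}\mathbf 1[\text{level in period }h\ge k]\,(1-m_h)w_h(v),\qquad Y^*=\max_{l,v}|Y_l(v^{\nu_0})|.
$$

Suppose that the level in period $j$ exceeds $k$. Then $\Delta_j(v)\ge a_{k+1}$ for some $v\in V_j$. Put $v^*=v^{\nu_0}$. Since $\sum_{h<j}m_hw_h$ is nonincreasing on $V_j$,

$$\Delta_j(v^*)\ge\Delta_j(v)-\bigl(F(v)-F(v^*)\bigr)\ge a_k+3\delta_k/4.$$

Let $l\le j$ be least such that the periods $l,\dots,j-1$ all have level at least $k$. Then $\Delta_l(v^*)\le a_k+\delta_k/4$. This is clear if $l=1$. Otherwise it follows from (9) for period $l-1$, whose level is at most $k-1$. Hence $Y_j(v^*)-Y_l(v^*)\ge\delta_k/2$, and so $Y^*\ge\delta_k/4$.

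We bound $Y^*$ by the usual dyadic chaining. Write

$$
Y_l(v^{\nu_0})=Y_l(v^0)+\sum_{\nu=1}^{\nu_0}\bigl(Y_l(v^\nu)-Y_l(v^{\nu-1})\bigr).
$$

Count the first term as term 0. Term $\nu$ depends on $v$ only through $v^\nu$, which takes at most $2^{\nu+1}$ values. For each value, the term is a martingale in $l$. Its increment in period $h$ is $(1-m_h)g_h$ if the level is at least $k$, and zero otherwise. Here the $g_h$ are fixed numbers with $0\le g_h\le y_h$ and $\sum_hg_h\le2^{1-\nu}$.

By (6) and (8), the fourth moment of the maximum over $l$ of its absolute value is at most

$$A\bigl[(2^{1-\nu}/N_k)^2+2^{1-\nu}/N_k^3\bigr]\le8A\,4^{-\nu}N_k^{-2}.$$

The maximum over both $l$ and $v$ thus has $L^4$ norm at most $(16A)^{1/4}2^{-\nu/4}N_k^{-1/2}$. Summing over $\nu$ gives $\mathbb E(Y^*)^4\le A'N_k^{-2}$, with $A'$ absolute. By Markov's inequality,

$$
\Pr(Y^*\ge\delta_k/4)\le\frac{256A'}{\delta_k^4N_k^2}=\frac{4096A'}{C_0^2}\,64^{-k}.
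$$

A sufficiently large $C_0$ gives (11). It follows that

$$
\Pr(m_j>0)\le y_j\sum_{k\ge0}N_k64^{-k}=2Ny_j.\tag{12}
$$

*Step 3. The allocation.* Put $b=1/(1-3\eta)\le4/3$. At each $v$, order the periods by increasing $\pi_j(v)$, breaking ties by index. Fill the unit of demand greedily in this order, subject to $u_j(v)\le b\,m_jw_j(v)$. This is possible by (10). Part (a) follows from (7), since $b(1+\eta)\le1+12\eta$. Part (b) follows from (12), with $K=288C_0$.

For (c), fix $v$ and an initial segment $S$ of the order. Put

$$\mu=\sum_{j\in S}w_j(v),\qquad W=\sum_{j\in S}m_jw_j(v),\qquad W'=\sum_{j\notin S}m_jw_j(v).$$

The greedy rule gives $S$ the share $\min\{1,bW\}$. By summation by parts, it suffices to prove

$$\mathbb E\min\{1,bW\}\ge\mu.$$

By (8), $W$ and $W'$ have means $\mu$ and $1-\mu$, and variances at most $\mu/N$ and $(1-\mu)/N$. We use the inequality $(z-a)^+\le z^2/(4a)$ for $a>0$.

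*Case 1: $\mu\le1/2$.* Since $1/b\ge\mu+1/4$, we have $\min\{1,bW\}\ge bW-b(W-\mu)^2$. The expectation is at least $b\mu(1-1/N)\ge\mu$.

*Case 2: $1/2<\mu\le1-\eta$.* Here $\min\{1,b\mu\}\ge\mu+\eta$. The expectation is therefore at least $\mu+\eta-b\,\mathbb E|W-\mu|\ge\mu+\eta-b/\sqrt N\ge\mu$.

*Case 3: $\mu>1-\eta$.* By (10),

$$(1-bW)^+\le b(W'-2\eta)^+\le\frac{b\,(W'-(1-\mu))^2}{4\eta}.$$

The right side has expectation at most $b(1-\mu)/(4\eta N)\le1-\mu$. Q.E.D.

The following consequence involves no costs, and leaves all production and stock levels unchanged.

**COROLLARY 5.** *Let $(x,y)\in Q(L)$, $0<\varepsilon\le1$ and $\hat y_{ij}=\min\{1,K\varepsilon^{-2}y_{ij}\}$. Then*

$$(x,\hat y)\in\operatorname{conv}X((1+\varepsilon)L).$$

*In particular, for nonnegative costs, $Z((1+\varepsilon)L)\le K\varepsilon^{-2}Z_{LP}(L)$.*

**PROOF.** Take any real vectors $c,f$. Apply Theorem 4 to the allocations of Proposition 1, with $M=L$ and $\pi_{ij}\equiv c_{ij}$. Put $x'_{ij}=\int u_{ij}$. Put $y'_{ij}=1$ if $x'_{ij}>0$ or $f_{ij}<0$, and $y'_{ij}=0$ otherwise. Then $(x',y')\in X((1+\varepsilon)L)$ and $\mathbb E(cx'+fy')\le cx+f\hat y$. Hence no hyperplane separates $(x,\hat y)$ from the polytope $\operatorname{conv}X((1+\varepsilon)L)$. Q.E.D.

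## 3. Rounding with a Small Increase in Cost

We now bring the cost factor close to 1. The short lots of Proposition 1 are sampled directly. The factor $K$ is paid only on the thin remainder, whose set-ups are cheap, and on a reserve plan that is seldom used.

The reserve is built from the most recent suppliers of each unit. Restricting a demand to its most recent suppliers is a known way to control storage costs (see Li 2017). Here it ensures that few sampled lots depend on any one reserve set-up.

**THEOREM 6.** *If the costs are nonnegative and $Q(L)\ne\emptyset$, then for every integer $n\ge4$,*

$$Z(7nL)\le(1+24K/n)\,Z_{LP}(L).$$

**PROOF.** Put $\gamma=1/n$ and $\rho=1/(1-2\gamma)\le1+4\gamma\le2$. Take an optimal $(x,y)\in Q(L)$, and apply Propositions 1 and 3 to each item. We omit the item index where possible. Both applications of Theorem 4 below use $\varepsilon=1$ and the unit costs $\pi_j$ of §1.

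*Step 1. The reserve.* Let $F_j=w_1+\dots+w_j$ and $F_0=0$. Define

$$
\hat w_j=(F_j-1+\gamma)^+-(F_{j-1}-1+\gamma)^+=\min\{w_j,(F_j-1+\gamma)^+\}.
$$

The first expression shows that $\sum_j\hat w_j=\gamma$. The second shows that $\hat w_j\le w_j$ and that $\hat w_j$ is nonincreasing on $V_j$.

Theorem 4 therefore applies to the allocations $\hat w/\gamma$ of all the items, with weights $y/\gamma$ and capacities $L/\gamma$. Call the result the *reserve allocation*. It is drawn independently of everything below.

*Step 2. A random cover.* Call the slices of $\sigma_j$ the *lots of period $j$*. Their weights $z_J$ sum to at most $y_j$. The *active part* of such a lot $J$ is

$$J^\circ=\{v\in J:F_{j-1}(v)\le1-\gamma\}.$$

This is an interval, possibly empty, because $F_{j-1}$ is nonincreasing on $V_j$. Give $J^\circ$ the weight $z_J$. Give each interval $G_k$ of each block the weight $\gamma$.

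At a point $v$, the periods with $F_{j-1}(v)>1-\gamma$ contribute less than $\gamma$ to $\sum_jw_j(v)$. So the active parts containing $v$ have weight at least $1-R(v)-\gamma$. The intervals $G_k$ containing $v$ have weight $\gamma\lfloor R(v)/\gamma\rfloor\ge R(v)-\gamma$. The total is at least $1/\rho$.

By Proposition 2 we can draw a cover of $V$ in which each interval appears with probability at most $\rho$ times its weight. We do so independently for the different items.

*Step 3. Congestion.* Let $H_{ij}$ be the length of the union of the drawn active parts of item $i$ and period $j$. By Proposition 1(a), $H_{ij}\le L_j/\gamma$. Also $\mathbb EH_{ij}\le2x_{ij}$. Call period $j$ *congested* if $\sum_iH_{ij}>3L_j/\gamma$.

Fix an item $i$ and its cover. Congestion of $j$ requires $\sum_{i'\ne i}\gamma H_{i'j}/L_j>2$. This is a sum of independent variables in $[0,1]$, with mean $\mu\le2\gamma$. By the Chernoff bound it exceeds 2 with probability at most $(e\mu/2)^2\le8\gamma^2$.

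Call a lot *lost* if its active part is drawn and its period is congested. Lot $J$ is lost with probability at most $16\gamma^2z_J$. The lots of an item that contain a given point have total weight at most 1. Hence, for each item and each fixed $v$,

$$
\Pr(v\text{ lies in a lost lot})\le16\gamma^2.\tag{13}
$$

This bound concerns whole lots, including their inactive parts.

*Step 4. The thin remainder.* The intervals $G_k$ of a block are nested. In each block, keep only the drawn one with the least $k$, if there is one. Regard each kept interval as a line, with allocation $g_k$ and weights

$$\bar y_{kj}=\max g_{kj}+\frac{\gamma}{L_j}\int g_{kj}.$$

Then $g_{kj}\le\bar y_{kj}$ and $\int g_{kj}\le(L_j/\gamma)\bar y_{kj}$. By (5), $g_{kj}\le\tau_j/\gamma$, and the kept intervals of an item are disjoint. So these lines together require at most $\sum_ix_{ij}/\gamma\le L_j/\gamma$ in period $j$, whatever covers were drawn.

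Conditional on the covers, apply Theorem 4 to all these lines with capacities $L/\gamma$. Call the result the *remainder allocation*. Since $\tau_j$ is confined to one block, (5) also gives, for each item,

$$
\sum_{\text{blocks}}\sum_k\gamma\,\bar y_{kj}\le\gamma y_j+\gamma x_j/L_j\le2\gamma y_j.\tag{14}
$$

*Step 5. The plan.* Supply each unit $v$ by the first of the following rules that applies.

(i) If $v$ lies in a kept interval $G_k$, use the remainder allocation.

(ii) If $v$ lies in a drawn active part whose period is not congested, use the earliest such period.

(iii) Use the reserve allocation.

Set up an item exactly in the periods where it is produced. In period $j$ the three rules use at most $2L_j/\gamma$, $3L_j/\gamma$ and $2L_j/\gamma$, respectively. The plan therefore lies in $X(7nL)$. Note that rule (iii) applies only to points in active parts of lost lots.

Consider the expected production and storage cost at $v$. By Theorem 4(c) and (5), rule (i) contributes at most $\rho\sum_j\pi_j\tau_j$. Rule (ii) contributes at most $\rho\sum_j\pi_j\sigma_j$. By (13) and the independence of the reserve, rule (iii) contributes at most $16\gamma^2\sum_j\pi_j\hat w_j/\gamma$. The total is at most

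$$(\rho+16\gamma)\sum_j\pi_j(v)w_j(v).$$

Next consider the set-up of an item in period $j$. By Theorem 4(b) and (14), rule (i) causes it with probability at most $2K\rho\gamma y_j$. Rule (ii) causes it with probability at most $\rho y_j$.

Suppose that rule (iii) causes it, at a point $v$. By Theorem 4(a), $\hat w_j(v)>0$, so $v>r_j$ and $F_j(v)>1-\gamma$. Also $v\in J^\circ$ for a lost lot $J$ of some period $h$, so $F_{h-1}(v)\le1-\gamma$. It follows that $h\le j$, and thus $J\supseteq(r_j,v]$.

There are finitely many lots, so all lots with this property contain one fixed point just to the right of $r_j$. By (13), the probability that one of them is lost is at most $16\gamma^2$. Independently, the reserve allocation uses period $j$ with probability at most $Ky_j/\gamma$. So rule (iii) causes the set-up with probability at most $16K\gamma y_j$.

Both $\rho+16\gamma$ and $\rho+2K\rho\gamma+16K\gamma$ are at most $1+24K\gamma$. The expected cost is therefore at most $(1+24K\gamma)Z_{LP}(L)$, and some outcome costs no more. Q.E.D.

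## 4. The Strength of the Multi-Item Formulation

Let $\alpha(\beta)$ be the least factor such that $Z(\beta L)\le\alpha(\beta)Z_{LP}(L)$ for all instances of $(\mathscr P)$ with nonnegative costs and $Q(L)\ne\emptyset$.

**THEOREM 7.** *There is an absolute constant $C$ such that, for every $\beta>1$,*

$$
\frac1{\beta-1}\ \le\ \alpha(\beta)-1\ \le\ \frac{C\beta}{(\beta-1)^2}.
$$

*In particular, $\alpha(\beta)=1+\Theta(1/\beta)$ for $\beta\ge2$.*

**PROOF.** For $\beta\ge28$, use Theorem 6 with $n=\lfloor\beta/7\rfloor\ge\beta/14$. This gives $\alpha(\beta)\le1+336K/\beta$. For $\beta<28$, use Corollary 5 with $\varepsilon=\min\{1,\beta-1\}$. This gives $\alpha(\beta)\le K\varepsilon^{-2}\le28K\beta/(\beta-1)^2$. Thus $C=336K$ suffices.

The lower bound is the familiar knapsack example (see Carr et al. 2000). Take one item, two periods and a number $D>\beta$. Let $d=(0,D)$, $L=(1,D)$ and $f=(0,1)$, with all other costs zero. Period 1 cannot meet the demand with capacity $\beta$, so $Z(\beta L)=1$. The point $x=(1,D-1)$, $y=(1,1-1/D)$ lies in $Q(L)$ and costs $1-1/D$. Now let $D$ decrease to $\beta$. Q.E.D.

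The same example shows that no finite factor is valid at $\beta=1$. It can be removed by single-item inequalities that use the capacities. However, no such inequalities improve the order $1/\beta$.

**PROPOSITION 8.** *Strengthen $Q(L)$ by requiring each item to lie in the convex hull of its single-item problem with capacities $L$. For $\beta>1$, the worst-case ratio of $Z(\beta L)$ to the resulting bound, over instances with nonnegative costs, is still at least $1+1/\lfloor\beta\rfloor$.*

**PROOF.** Let $m=\lfloor\beta\rfloor+1$ and $I\ge m$. Choose $\Lambda>1$ with $\beta\Lambda/(\Lambda-1)<m$. For each set of $m$ items create a period $t\ge2$ of capacity $\Lambda^t$, in which exactly these items have demand, each equal to $\Lambda^t$. Period 1 has no demand, capacity equal to the total demand, and set-up cost 1 for each item. All other costs are zero.

With capacities $\beta L$, periods $2,\dots,t$ cannot supply the demand $m\Lambda^t$ of period $t$. So among any $m$ items, at least one is set up in period 1. Hence $Z(\beta L)\ge I-m+1$.

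For each item, give weight $1/m$ to the plan that produces each demand in its own period, and weight $1-1/m$ to the plan that produces everything in period 1. Both are feasible single-item plans. The mixture satisfies the shared capacities and costs $I(1-1/m)$. Let $I\to\infty$. Q.E.D.

## 5. Conclusions

For nonnegative costs, and with any fixed proportion of extra capacity, the $(l,S)$ bound for $(\mathscr P)$ is attained up to a factor that depends on that proportion alone. For $\beta\ge2$ the worst-case excess cost has order exactly $1/\beta$, and the complete single-item capacitated hulls give the same order.

Two gaps remain. As $\varepsilon\to0$, we have only placed $\alpha(1+\varepsilon)$ between the orders $1/\varepsilon$ and $1/\varepsilon^2$. Also, our constant $C$ is large, so the theorem does not account for the size of the gaps seen in computation. Set-up times and backlogging are not covered: the proofs use the divisibility of all capacity consumption, and the monotonicity of allocations.
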